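\documentclass[12pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title[The Speed Threshold for R-Tipping]{A Mean Value Proof of the Speed Threshold for R-Tipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the scalar ODE $\dot{x}=f(x+\lambda(t))$, a theorem of Zhang assigns to each finite arclength $L$ larger than the radius of a basin of attraction a sharp threshold speed, continuous and strictly decreasing in $L$, which a forcing function of that arclength must reach in order to induce tipping. We give a short, self-contained proof. A tipping trajectory has to cross one side of the basin. Along the crossing, an explicit function ends no lower than it began, yet it decreases whenever the forcing is slower than the threshold. The proof uses no optimization problem and no compactification, and the only regularity it needs is that $f$ be locally Lipschitz and $\lambda$ locally absolutely continuous.
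\end{abstract}

\maketitle

How fast must a forcing function of given arclength move in order to tip the scalar system $\dot{x}=f(x+\lambda(t))$ away from an attracting rest point? Zhang \cite[Theorem 2]{zhang} found the exact answer; see also the dissertation \cite{thesis}. The argument in \cite{zhang} classifies forward limits by the compactification of \cite{wxj}, solves a minimum fuel problem for every speed limit by reducing to monotone trajectories, and then converts the bounds on fuel into a bound on speed. It is carried out for monotone forcing and a one-sided basin, and sketched in general.

Here we fix a single speed $m$ in advance, determined by the arclength and by the side of the basin being crossed, and read off the conclusion from the sign of one derivative. The derivative identity is of the classical verification type, and Gupta \cite{gupta} has used the same device for a minimum fuel problem in another scalar model (see Remark \ref{rem:credit}). The simplification comes from applying it with no constraint on the size or sign of $\dot{\lambda}$, so that the fuel problem is never posed. An elementary monotonicity estimate takes the place of the compactification.

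After an example and the formal setting, we treat one side of the basin. The general theorem then follows by reflection.

\section{Introductory Example}

\begin{example}\label{ex:prototype}
Take the prototype $\dot{x}=(x+\lambda)^2-1$ of \cite{apw}, with a forcing function of arclength $\pi$. The variable $y=x+\lambda$ satisfies $\dot{y}=y^2-1+\dot{\lambda}$, and therefore
\[
\frac{d}{dt}\bigl(2\arctan y-\lambda\bigr)=\frac{1-y^2}{1+y^2}\,\bigl(\dot{\lambda}-2\bigr).
\]
Suppose $y$ travels through $(-1,1)$ from the attractor $-1$ to the repeller $1$. Then $2\arctan y$ gains exactly $\pi$, while $\lambda$ gains at most $\pi$. The derivative above cannot be negative throughout, so $\dot{\lambda}\geq 2$ at some time.
\end{example}

The general proof is this computation, with $2\arctan y$ replaced by an antiderivative of $m/(m+f)$.

\section{Formal Setting}

Let $f:\mathbb{R}\to\mathbb{R}$ be locally Lipschitz, and let $a$ be an attracting rest point of $\dot{x}=f(x)$ with basin of attraction $D=(\alpha,\beta)\neq\mathbb{R}$. The boundary $\partial D$ consists of the one or two finite endpoints, and
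\begin{equation}\label{eq:signs}
f>0 \text{ on } (\alpha,a),\qquad f<0 \text{ on } (a,\beta),\qquad f=0 \text{ on } \{a\}\cup\partial D.
\end{equation}
The value of a function at $t=\pm\infty$ always means its limit. A \textbf{forcing function} is a locally absolutely continuous $\lambda:\mathbb{R}\to\mathbb{R}$ with $\lambda(-\infty)=0$ and finite \textbf{arclength} $L=\ell(\infty)$, where
\[
\ell(t)=\int_{-\infty}^{t}|\dot{\lambda}(s)|\,ds.
\]
In particular, $\lambda$ is bounded and $\lambda(\infty)$ exists.

\subsection{Co-Moving Coordinates}

The right hand side of $\dot{x}=f(x+\lambda(t))$ is continuous, and locally Lipschitz in $x$, so initial value problems have unique maximal $C^1$ solutions. As in \cite{zhang}, we attach to each such solution the function $y=x+\lambda$, which we call a \textbf{trajectory}. It is locally absolutely continuous, and
\[
\dot{x}=f(y) \text{ everywhere},\qquad \dot{y}=f(y)+\dot{\lambda} \text{ almost everywhere}.
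\]
While $y\in D$, the signs \eqref{eq:signs} give $\frac{d}{dt}|y-a|=\sgn(y-a)\,(f(y)+\dot{\lambda})\leq|\dot{\lambda}|$ almost everywhere. This is the usual Lyapunov estimate for an integrable perturbation, and it says that
\begin{equation}\label{eq:monotone}
|y-a|-\ell \ \text{ is non-increasing as long as } y\in D.
\end{equation}

\subsection{Tipping Induced by Forcing of Finite Arclength}

\begin{definition}\label{def:tipping}
A forcing function \textbf{induces tipping} if some trajectory with $y(-\infty)=a$ fails to satisfy $y(\infty)=a$. Blow-up in finite time counts as failure.
\end{definition}

In \cite{zhang}, where $f$ is $C^2$ and $f'(a)<0$, the definition refers to \emph{the} trajectory with $y(-\infty)=a$. Our first proposition confirms, by the standard pullback construction, that the two definitions agree. It has no other role in the proof.

\begin{proposition}\label{prop:unique}
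If $f$ is non-increasing near $a$, then each forcing function has exactly one trajectory with $y(-\infty)=a$.
\end{proposition}

\begin{proof}
Let $f$ be non-increasing on $N=[a-\delta,a+\delta]\subset D$. The distance between two trajectories cannot grow while both lie in $N$. This gives uniqueness, since a distance that vanishes at $-\infty$ and does not grow is zero.

For existence, fix $T$ with $\ell(T)<\delta$, and for $s<T$ let $y_s$ be the trajectory with $y_s(s)=a$. By \eqref{eq:monotone} it exists on $[s,T]$ and satisfies $|y_s-a|\leq\ell<\delta$ there. For $r<s$ we thus have $|y_r-y_s|\leq|y_r(s)-a|\leq\ell(s)$ on $[s,T]$. So as $s\to-\infty$, the $y_s$ converge locally uniformly on $(-\infty,T]$ to a function $y$ with $|y-a|\leq\ell$. It satisfies the integral form of the ODE, and its maximal extension is the required trajectory.
\end{proof}

We say that a trajectory \textbf{crosses} to $b\in\partial D$ during $(t_0,t_1)$, where $-\infty\leq t_0<t_1\leq\infty$, if $y(t_0)=a$, $y(t_1)=b$, and $y(t)$ lies strictly between $a$ and $b$ for $t_0<t<t_1$. A crossing need not be monotone.

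\begin{proposition}\label{prop:crossing}
If a forcing function induces tipping, then some trajectory crosses to a point of $\partial D$.
\end{proposition}

\begin{proof}
Take $y$ as in Definition \ref{def:tipping}. If $y$ meets $\partial D$, let $t_1$ be the first time it does so. Otherwise $y$ stays in $D$. Then by \eqref{eq:monotone} it is bounded, hence defined for all time, and $|y-a|$ converges as $t\to\infty$. Being continuous, $y$ itself has a finite limit $b\in\overline{D}$. Since $x$ is bounded and $\dot{x}\to f(b)$, we have $f(b)=0$. As $b\neq a$, this forces $b\in\partial D$, and we put $t_1=\infty$.

In either case, let $t_0$ be the last time in $[-\infty,t_1)$ at which $y=a$.
\end{proof}

\section{One-Sided Version}

In this section we assume $\beta<\infty$ and consider only the side $[a,\beta]$ of the basin. Put $\mu_+=\max_{[a,\beta]}|f|>0$ and
\[
J_+(m)=\int_a^\beta\frac{m}{m+f(z)}\,dz\qquad\text{for } m>\mu_+.
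\]

\begin{lemma}\label{lem:J}
$J_+$ is a continuous, strictly decreasing bijection from $(\mu_+,\infty)$ onto $(\beta-a,\infty)$.
\end{lemma}

\begin{proof}
The integrand equals $1+|f(z)|/(m-|f(z)|)$. It is jointly continuous, decreases strictly in $m$ for $a<z<\beta$, and tends uniformly to $1$ as $m\to\infty$. It remains to let $m\downarrow\mu_+$. If $|f(p)|=\mu_+$ with $p\in[a,\beta]$, and $K$ is a Lipschitz constant for $f$ on $[a,\beta]$, then
\[
J_+(m)\geq\int_a^\beta\frac{\mu_+\,dz}{m-\mu_++K|z-p|}\longrightarrow\infty.\qedhere
\]
\end{proof}

Let $m_+:(\beta-a,\infty)\to(\mu_+,\infty)$ be the inverse of $J_+$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:speed}
If a trajectory crosses to $\beta$ under a forcing function of arclength $L$, then $L>\beta-a$, and $\dot{\lambda}\geq m_+(L)$ on a set of positive measure.
\end{lemma}

\begin{proof}
Let the crossing occur during $(t_0,t_1)$. There $\dot{x}=f(y)<0$, so
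\[
\beta-a<\lambda(t_1)-\lambda(t_0)\leq L.
\]
We may therefore set $m=m_+(L)$ and
\[
G(t)=\int_a^{y(t)}\frac{m}{m+f(z)}\,dz-\lambda(t).
\]
Because $J_+(m)=L$,
\begin{equation}\label{eq:ends}
G(t_1)-G(t_0)=L-\bigl(\lambda(t_1)-\lambda(t_0)\bigr)\geq0.
\end{equation}
On $(t_0,t_1)$ the function $G$ is locally absolutely continuous, and almost everywhere
\begin{equation}\label{eq:identity}
\dot{G}=\frac{m\,(f(y)+\dot{\lambda})}{m+f(y)}-\dot{\lambda}
=\frac{-f(y)}{m+f(y)}\,\bigl(\dot{\lambda}-m\bigr).
\end{equation}
The last fraction is positive, since $0<-f(y)\leq\mu_+<m$. If $\dot{\lambda}<m$ almost everywhere, then $G$ is strictly decreasing on $(t_0,t_1)$, contrary to \eqref{eq:ends}.
\end{proof}

\begin{lemma}\label{lem:ramp}
If $L>\beta-a$ and $m=m_+(L)$, then the ramp
\[
\Lambda_{m,L}(t)=\min\{\max\{mt,0\},L\}
\]
induces tipping.
\end{lemma}

\begin{proof}
Take the trajectory equal to $a$ for $t\leq0$. While the ramp rises, $\dot{y}=m+f(y)$, which is positive on $[a,\beta]$. By separation of variables, $y$ reaches $\beta$ at time $J_+(m)/m=L/m$. The ramp stops at that moment, so $y$ remains at $\beta$ forever.
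\end{proof}

\begin{remark}\label{rem:credit}
The extremal ramp is Zhang's, and so is the integral $J_+$, which appears as the optimal cost in the proof of \cite[Lemma 1]{zhang}. Subtracting an exact derivative from a cost, so as to leave a term of known sign, is Carath\'eodory's verification method; see \cite{pesch}. The closest instance we know is \cite[Theorem 1]{gupta}. There the counterpart of \eqref{eq:identity} gives the least fuel for a finite-time basin crossing in a consensus model, among non-negative controls under a prescribed cap, and a separate barrier argument handles caps that are too low. In Lemma \ref{lem:speed}, $m$ is not a cap, and it exceeds $\mu_+$ by construction. This is why we need neither a barrier argument nor a passage from fuel back to speed.
\end{remark}

\section{General Scalar Version}

Replacing $x$, $\lambda$, $f(z)$ by $-x$, $-\lambda$, $-f(-z)$ exchanges the two sides of the basin and preserves arclength, speed, and tipping. So when $\alpha$ is finite, the three lemmas hold on $[\alpha,a]$ with $-\lambda$ in place of $\lambda$ and with
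\[
\mu_-=\max_{[\alpha,a]}|f|,\qquad J_-(m)=\int_\alpha^a\frac{m}{m-f(z)}\,dz,\qquad m_-=J_-^{-1}.
\]
On an unbounded side we put $\mu_\pm=\infty$. We also put $m_\pm(L)=\infty$ whenever $L$ is at most the length, finite or infinite, of the corresponding side.

\begin{theorem}[General Scalar Version]\label{thm:main}
Let $f:\mathbb{R}\to\mathbb{R}$ be locally Lipschitz, and let $a$ be an attracting rest point of $\dot{x}=f(x)$ with basin $D=(\alpha,\beta)\neq\mathbb{R}$. Put
\[
R=\min\{a-\alpha,\beta-a\},\qquad \mu=\min\{\mu_-,\mu_+\},\qquad m_c=\min\{m_-,m_+\}.
\]
\begin{enumerate}
\item[(a)] On $(R,\infty)$ the function $m_c$ is finite, greater than $\mu$, continuous, and strictly decreasing. It tends to $\infty$ as $L\downarrow R$, and to $\mu$ as $L\to\infty$.
\item[(b)] If a forcing function of arclength $L>R$ induces tipping in $\dot{x}=f(x+\lambda(t))$, then $|\dot{\lambda}|\geq m_c(L)$ on a set of positive measure.
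\item[(c)] For each $L>R$, at least one of the ramps $\pm\Lambda_{m_c(L),L}$ induces tipping. It has arclength $L$ and maximum speed $m_c(L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:J}, each $m_\pm$ is a continuous map $(0,\infty)\to(0,\infty]$ which tends to $\mu_\pm$ as $L\to\infty$. It is finite exactly when $L$ exceeds the length of its side, and there it is strictly decreasing and greater than $\mu_\pm$. Taking the minimum gives (a).

If $\lambda$ induces tipping, Proposition \ref{prop:crossing} provides a crossing. Lemma \ref{lem:speed}, applied on the side that is crossed, gives (b). Lemma \ref{lem:ramp}, applied on a side where $m_\pm(L)=m_c(L)$, gives (c).
\end{proof}

\begin{remark}
The ramps in (c) are globally Lipschitz and eventually constant, so they meet all the smoothness and decay conditions imposed in \cite{zhang}. Thus Theorem \ref{thm:main} contains \cite[Theorem 2]{zhang}, whose proof sketch also observes that $m_c$ is the smaller of two one-sided thresholds. Taking $\alpha=-\infty$ and $\lambda$ non-decreasing gives \cite[Theorem 1]{zhang}. Hyperbolicity of $\partial D$ and exponential decay of $\dot{\lambda}$ were never used.
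\end{remark}

\begin{remark}
The sharpness clause of \cite[Theorem 2]{zhang} is printed as $\max_t\dot{\lambda}=m_c$, without absolute values. We have read it as a statement about speed, in agreement with the abstract of that paper, but the signed statement is also true. If $m_c(L)=m_+(L)$, it is Lemma \ref{lem:ramp}. Otherwise choose $M>m_c(L)=m_-(L)$, so that $J_-(M)<L$, and then $0<\eta<R$ with $2\eta\leq L-J_-(M)$. Let $\lambda$ rise by $\eta$ with slope $m_c(L)$, then fall by $L-\eta$ with slope $-M$, and be constant before and after. Its arclength is $L$, and $\max_t\dot{\lambda}=m_c(L)$.

By \eqref{eq:monotone}, the trajectory initially at rest at $a$ ends the rise within $\eta$ of $a$. During the fall, $\dot{y}=f(y)-M$, which is at most $-M$ on $[a,a+\eta]$ and negative on $[\alpha,a]$. So $y$ reaches $\alpha$ after a fall of at most $\eta+J_-(M)\leq L-\eta$. As long as it exists, it keeps decreasing until the fall ends, and afterward it cannot pass the rest point $\alpha$. Hence $\lambda$ induces tipping.
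\end{remark}

\end{document}
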